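# Minimax estimation of the baseline hazard from the risk ratios of an informative marker under light-tailed frailty

Claude

*Autonomous unpublished manuscript*

**Abstract** The risk ratio of Abrams, Janssen, Swanepoel and Veraverbeke compares the hazard rates of $T_1$ in the groups $\{T_2\ge t_2\}$ and $\{T_2<t_2\}$. Both hazards mix the evolution of individual risk with the early removal of frail individuals. We determine how accurately these effects can be separated when the individual hazard is a frailty $W$ times an unknown baseline, and no model links $W$ to the marker $T_2$. We impose two conditions. First, $(\mathrm EW^k)^{1/k}\le Bk^{1-\gamma}$ for some $0\le\gamma\le1$. Second, the marker is continuous and informative: its cut points detect every polynomial in $W$, up to a factor exponential in the degree. Under independent right censoring and finite follow-up, and for sufficiently large constants in the two conditions, the minimax risk for the normalized cumulative baseline hazard has exact order $(\log\log n/\log n)^\gamma$. Bounded frailties give exponent one and sub-Gaussian frailties give one half, while exponential tails destroy identification. For a bounded frailty and a totally positive marker we also obtain an explicit inversion formula in terms of risk ratios.

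**Keywords** Frailty · Hazard rate · Minimax rate · Risk ratio · Right censoring

## 1 Introduction

Conditional hazard rates describe groups, whereas questions about ageing or disease progression concern individuals. Passing from one to the other is a basic problem of survival analysis.

Let $T_1$ be an event time and $T_2$ a positive continuous marker, such as a prognostic index or a second event time. Write $S(t_1,t_2)=\mathrm P(T_1>t_1,T_2\ge t_2)$, with margins $S_1$ and $S_2$. As an alternative to the cross ratio of Clayton (1978), Abrams et al. (2022) introduced the risk ratio
$$
\mathrm{RR}(t_1,t_2)=\frac{\lambda(t_1\mid T_2\ge t_2)}{\lambda(t_1\mid T_2<t_2)} .
$$
They proved asymptotic normality of a Bernstein estimator for complete data, and suggested comparing more general groups of marker values.

We ask what these comparisons reveal about individual risk. Suppose that, during a follow-up period $[0,\tau]$,
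$$
\mathrm P(T_1>t\mid W,T_2)=\exp\{-W\Lambda(t)\}. \tag{1}
$$
Here $W>0$ is an unobserved frailty, and $\Lambda$ is continuous and nondecreasing with $\Lambda(0)=0$. We fix the scale by $\Lambda(\tau)=1$. Any multiplicative effect of the marker is absorbed in $W$. The baseline cancels from the risk ratio:
$$
\mathrm{RR}(t,x)=\frac{\mathrm E(W\mid T_1>t,\,T_2\ge x)}{\mathrm E(W\mid T_1>t,\,T_2<x)} . \tag{2}
$$
Together with the margins, this surface carries all the information in $S$. Indeed, for $0<S_2(x)<1$, the function $\pi(t)=S(t,x)/S_1(t)$ is the unique solution of
$$
\mathrm d\log\frac{\pi}{1-\pi}=\frac{\mathrm{RR}-1}{1-\pi+\pi\,\mathrm{RR}}\,\mathrm d\log S_1,\qquad \pi(0)=S_2(x).
$$
The problem is to recover $\Lambda$ from this information.

A single survival curve is not enough; see Liu (2026) for a recent account. The classical solutions specify how frailty and marker are related. Elbers and Ridder (1982) and Heckman and Singer (1984) take $W=Zr(T_2)$, with $Z$ independent of $T_2$. In a semiparametric version of that model, Horowitz (1999) estimates $\Lambda$ at a polynomial rate. For a Weibull baseline, Ishwaran (1996) relates lower bounds on rates to moment conditions on the frailty. Oakes (1989) and Honoré (1993) instead use two durations with a shared frailty. Bhagia (2023) allows the frailty distribution to differ between two groups, provided the differences between its moments are known. We know of no published rate for $\Lambda$ when the joint law of $(W,T_2)$ is unspecified.

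In this paper we find the minimax rate over classes defined by a tail condition on $W$ and an informativeness condition on $T_2$. If the constants defining the class are large enough, the rate is $(\log\log n/\log n)^\gamma$, where $\gamma$ measures the lightness of the tail. The upper bound rests on a stability theorem: two models in the class with nearly the same survival function have nearly the same baseline. The lower bound comes from perturbing a Cox model that has no hidden heterogeneity.

Section 2 gives the conditions, the estimator, an inversion formula and examples. Section 3 states the main theorem and proves the upper bound. Section 4 proves the lower bound, and Section 5 discusses limitations.

## 2 Methods and materials

### 2.1 The model class

A *model* consists of a function $\Lambda$ as in (1) and a law for $(W,T_2)$ under which $T_2$ is continuously distributed. Put
$$
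L_x(s)=\mathrm E\{e^{-sW}\mathbb 1(T_2\ge x)\},\qquad L=L_0,
$$
so that $S(t,x)=L_x[\Lambda(t)]$. For a real polynomial $p$, let $\|p\|$ be the sum of the absolute values of its coefficients, and let
$$
\Delta(p)=\sup_{x\ge0}\big|\mathrm E\{p(W)\mathbb 1(T_2\ge x)\}\big| .
$$
For $0\le\gamma\le1$ and $A,B\ge1$, the class $\mathcal P=\mathcal P(\gamma,A,B)$ consists of the models that satisfy, for every integer $k\ge1$,

**(C1)** $(\mathrm EW^k)^{1/k}\le Bk^{1-\gamma}$;

**(C2)** $\Delta(p)\ge A^{-k}\|p\|$ for all $p$ of degree at most $k$.

In (C1), the values $\gamma=1$, $1/2$ and $0$ describe bounded, sub-Gaussian and sub-exponential frailties. Condition (C2) is a quantitative completeness condition, analogous to a bound on the sieve measure of ill-posedness of Blundell et al. (2007). It prescribes no form for the dependence between $W$ and $T_2$.

We write $\|\cdot\|_\infty$ for the supremum over $0\le t\le\tau$ and, where relevant, $x\ge0$. The coefficient of $z^i$ in $h$ is $[z^i]h$. Positive constants $c$ and $C$ may change from line to line.

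We use the following consequence of the Chebyshev and Markov inequalities (Borwein and Erdélyi, 1995, Chapter 5).

**(P)** Fix a compact interval $I$ of positive length. For polynomials of degree at most $k$, where $k\ge1$, the quantities
$$
\|p\|,\qquad \sup_I|p|,\qquad \int_I|p|,\qquad \Big(\int_Ip^2\Big)^{1/2},\qquad \sup_{u,v\in I}\Big|\int_u^vp\Big|
$$
agree up to factors $C^k$, with $C$ depending only on $I$.

### 2.2 Nonparametric estimator

Let the censoring time $T_c$ be independent of $(T_1,T_2)$. Its survival function $S_c$ is fixed, unknown and continuous, with $S_c(\tau)>0$. For $n$ independent individuals we observe $T_2$, the time $\widetilde T=\min(T_1,T_c,\tau)$, and which of the three times came first.

With $\widehat S_c$ the Kaplan–Meier estimator of $S_c$, define
$$
\widehat S(t,x)=\min\Big\{1,\ \frac{1}{n\widehat S_c(t)}\sum_{i=1}^n\mathbb 1(\widetilde T_i\ge t,\,T_{2i}\ge x)\Big\},
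$$
and put $\widehat S=0$ where $\widehat S_c=0$.

The survival functions generated by $\mathcal P$ are continuous on $[0,\tau]\times[0,\infty]$. We can therefore fix a sequence of models in $\mathcal P$ whose survival functions are dense among them. Select the first model whose uniform distance from $\widehat S$ is within $1/n$ of the infimum. Its baseline is our estimator $\widehat\Lambda$.

### 2.3 An explicit inversion formula

The next result shows directly how risk ratios can reveal $\Lambda$, although $\Lambda$ cancels in (2). It is not needed for the main theorem.

Use at most $k$ cut points to divide the range of $T_2$ into intervals, and assign the intervals alternately to two groups $D$ and $D^c$. Call $D$ *balanced of order $k$* if
$$
\mathrm P(T_1>t,D)-\mathrm P(T_1>t,D^c)=O\big([1-S_1(t)]^k\big)\quad\text{as }S_1(t)\uparrow1 .
$$
This is a property of the observable distribution. Define $\mathrm{RR}_D$ as in (2), for the groups $D$ and $D^c$.

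Call the marker *variation diminishing* if, for every step function $g$, the function $w\mapsto\mathrm E\{g(T_2)\mid W=w\}$ has no more sign changes than $g$. This holds for totally positive conditional densities, and for one-parameter exponential families whose parameter and statistic are monotone (Karlin, 1968).

**Proposition 1** *Assume (1), with $W\le b$ and a continuous, variation diminishing marker. Balanced groups exist for every order $k$. If $k\ge\max(2,2b)$, $D$ is balanced of order $k$ and $\mathrm{RR}_D\not\equiv1$, then for $0\le t\le\tau$,*
$$
\left|\frac{\mathrm{RR}_D(t)-1}{\mathrm{RR}_D(\tau)-1}\right|^{1/(k-1)}=\Lambda(t)\,e^{\vartheta(t)},\qquad |\vartheta(t)|\le\frac{2b+\log3}{k-1}.
$$

*Proof* Let $g(T_2)=\mathbb 1_D-\mathbb 1_{D^c}$ and $Q(s)=\mathrm E\{g(T_2)e^{-sW}\}$. Since $1-S_1$ is of exact order $\Lambda$, balance means that $\mathrm E\{g(T_2)W^j\}=0$ for $0\le j<k$. By Hobby and Rice (1965), any $k$ functions integrable for a nonatomic measure on an interval are orthogonal to some $\pm1$-valued function with at most $k$ sign changes. Applied to $\mathrm E(W^j\mid T_2)$, this gives existence.

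By variation diminution, there are $w_1,\dots,w_k\in[0,b]$ such that $\prod_i(w-w_i)\,\mathrm E\{g(T_2)\mid W=w\}$ has one sign. (Add nodes at zero if necessary.) Interpolate $e^{-sw}$ at these nodes. The interpolating polynomial has degree below $k$ and contributes nothing to $Q$. By the Hermite–Genocchi formula, the remainder is
$$
\frac{(-s)^k}{k!}\prod_i(w-w_i)\int e^{-su}\,\kappa_w(\mathrm du),
$$
where $\kappa_w$ is a probability measure on $[0,b]$ not depending on $s$. Hence $Q(s)=\pm s^kq(s)$, with $q$ the Laplace transform of a positive measure on $[0,b]$. This measure is nonzero because $\mathrm{RR}_D\not\equiv1$.

Put $L_\pm=(L\pm Q)/2$. At $s=\Lambda(t)$ we have $\mathrm{RR}_D=L_+'L_-/(L_+L_-')$, and therefore
$$
|\mathrm{RR}_D-1|=\frac{|Q'L-QL'|}{2L_+|L_-'|}
=s^{k-1}\,\frac{qL}{2L_+|L_-'|}\,\Big|k+s\Big(\frac{q'}q-\frac{L'}L\Big)\Big| .
$$
The last factor lies in $[k-b,k+b]\subset[k/2,3k/2]$. Each of $q$, $L$, $L_+$ and $|L_-'|$ lies between its value at $1$ and $e^b$ times that value. Dividing by the same expression at $s=1$ gives the result. □

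### 2.4 Examples

In each example we assume (C1). We use the inequality
$$
|\mathrm E\{p(W)g(T_2)\}|\le\|g\|_V\,\Delta(p),
$$
where $\|g\|_V$ is $|g(0)|$ plus the total variation of $g$. The estimator is not told which example generates the data.

#### 2.4.1 Cox model and independent frailty

Suppose that, given that $T_2$ lies in an interval $I$ of positive probability, $W=Zr(T_2)$ with $Z$ independent of $T_2$. Let $r$ be monotone and bounded on $I$, and let the conditional density of $r(T_2)$ be bounded away from zero on some interval. Outside $I$ the dependence is arbitrary.

On $I$ we have $\mathrm E\{p(W)\mid T_2\}=\tilde p[r(T_2)]$, where $\tilde p$ is obtained by multiplying the $j$th coefficient of $p$ by $\mathrm EZ^j\ge(\mathrm EZ)^j$. Take $g=(\tilde p\circ r)\mathbb 1_I$. Then $\|g\|_V\le C^k\|\tilde p\|$, and $\mathrm E\{p(W)g(T_2)\}\ge c^k\|\tilde p\|^2$ by (P). So (C2) holds for some $A$.

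#### 2.4.2 Shared frailty and logistic measurement error

Let the density of $W$ be bounded away from zero on some interval. Suppose that there are monotone functions $g_y$ with values in $[0,1]$ such that
$$
\mathrm E\{g_y(T_2)\mid W=w\}=\frac{w}{w+y},\qquad 1\le y\le2 .
$$
In the shared frailty model $\mathrm P(T_2>x\mid W)=e^{-W\Lambda_2(x)}$, take $g_y=e^{-y\Lambda_2}$. If $\log T_2$ is $\log W$ plus an independent standard logistic error, take $g_y(x)=\mathbb 1(x\ge y)$.

With $y_i=1+i/k$, write
$$
\frac{p(w)}{\prod_{i=0}^k(w+y_i)}=\sum_{i=0}^k\frac{c_i}{w+y_i}.
$$
Then $|c_i|\le(2k)^k\|p\|/[i!(k-i)!]$, so $g=\sum c_ig_{y_i}$ satisfies $\|g\|_V\le C^k\|p\|$. Moreover,
$$
\mathrm E\{p(W)g(T_2)\}=\mathrm E\,\frac{Wp(W)^2}{\prod_i(W+y_i)}\ge c^k\|p\|^2 .
$$
Again (C2) holds for some $A$.

## 3 Minimax rate for the baseline hazard

Our main theorem gives the exact order of the minimax risk.

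**Theorem 1** *Let $0\le\gamma\le1$, and assume the sampling scheme of Section 2.2.*

*(i) For all $A,B\ge1$ there is a constant $C$ such that, for all large $n$,*
$$
\sup_{\mathcal P(\gamma,A,B)}\mathrm E\|\widehat\Lambda-\Lambda\|_\infty\le C\Big(\frac{\log\log n}{\log n}\Big)^{\gamma}.
$$

*(ii) There are absolute constants $A_0,B_0$, and a constant $c=c(\gamma)>0$, such that for $A\ge A_0$, $B\ge B_0$ and all large $n$,*
$$
\inf_{\widetilde\Lambda}\ \sup_{\mathcal P(\gamma,A,B)}\mathrm E\big|\widetilde\Lambda(\tau/2)-\Lambda(\tau/2)\big|\ge c\Big(\frac{\log\log n}{\log n}\Big)^{\gamma},
$$
*where the infimum is over all estimators. For $\gamma=0$, this class contains two models with different baselines and the same distribution of the data.*

Part (i) follows from a deterministic inequality.

**Theorem 2** *Let $0<\gamma\le1$ and $0<\varepsilon\le e^{-e}$. If two models in $\mathcal P(\gamma,A,B)$ satisfy $\|S-S^*\|_\infty\le\varepsilon$, then*
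$$
\|\Lambda-\Lambda^*\|_\infty\le C\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^{\gamma},
$$
*where $C$ depends only on $\gamma$, $A$ and $B$.*

The idea is as follows. The two baselines are related, up to a small error, by an analytic time change $\chi$ (Lemma 1). Conditions (C1) and (C2) bound the first $m$ Taylor coefficients of every power of $\chi$, where $m$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Using the powers jointly shows that the Taylor polynomial of $\chi$ is $O(m)$ on a disc with radius of order $m^\gamma$ (Lemma 2). The same is true for the inverse of $\chi$, and this improves the bound to $O(m^\gamma)$ (Lemma 3). A function of that size on that disc is linear on $[0,1]$ up to $O(m^{-\gamma})$.

*Proof of Theorem 1(i)* The loss is at most one, so we may take $\gamma>0$. The expected uniform error of a bivariate empirical distribution function is at most $Cn^{-1/2}$, whatever the distribution (Kiefer, 1961). The Kaplan–Meier inequality of Bitouzé et al. (1999) gives $\mathrm E\|S_1(\widehat S_c-S_c)\|_\infty\le Cn^{-1/2}$, also with an absolute constant. Since $S_1(\tau)\ge e^{-B}$ and $S_c(\tau)>0$, we obtain
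$$
\sup_{\mathcal P}\mathrm E\|\widehat S-S\|_\infty\le Cn^{-1/2}.
$$
The survival function of the selected model is within $2\|\widehat S-S\|_\infty+1/n$ of $S$. By Markov's inequality, this exceeds $n^{-1/4}$ with probability $O(n^{-1/4})$. On the complementary event, apply Theorem 2 with $\varepsilon=n^{-1/4}$. □

*Proof of Theorem 2* Constants depend only on $(\gamma,A,B)$, and we may assume that $\varepsilon$ is small. Let $\chi$, $\Omega$, $\eta$ and $\theta$ be as in Lemma 1 below. Put
$$
m=\Big\lfloor\frac{\theta\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\rfloor,\qquad R=m^\gamma .
$$
Then $\varepsilon^\theta\le m^{-m}$.

For $1\le i\le m$, define the real polynomial
$$
p_i(w)=[z^i]e^{-w\chi(z)}=\sum_{j=1}^i\frac{(-w)^j}{j!}\,[z^i]\chi^j .
$$
We have $[z^i](L_x\circ\chi)=\mathrm E\{p_i(W)\mathbb 1(T_2\ge x)\}$. By (C1) for the second model,
$$
|[z^i]L_x^*|\le\mathrm E(W^*)^i/i!\le(eB)^i\,i^{-\gamma i}.
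$$
Lemma 1 therefore gives $\Delta(p_i)\le C^ii^{-\gamma i}$. By (C2) for the first model, $\|p_i\|\le C^ii^{-\gamma i}$. Thus
$$
|[z^i]\chi^j|\le j!\,C^i\,i^{-\gamma i},\qquad 1\le i,j\le m. \tag{3}
$$

Let $h(z)=\chi(Rz)/m$. Since $j!\le m^j$ and $(m/i)^i\le e^m$, inequality (3) gives $|[z^i]h^j|\le K^m$ for a constant $K\ge1$. Let $\chi_m$ be the Taylor polynomial of degree $m$ of $\chi$. Lemma 2 yields
$$
|\chi_m(z)|\le2K^2m\qquad\text{for }|z|\le R/(2K^2).
$$
Interchanging the two models gives the same bound for the Taylor polynomial $\psi_m$ of the local inverse $\psi$ of $\chi$.

Put $\rho=R/(8K^2)$ and
$$
f(z)=\chi_m(\rho z)/\rho,\qquad g(z)=\psi_m(\rho z)/\rho .
$$
Because $\gamma>0$, both functions are bounded by $m$ on $|z|\le4$ once $m$ is large. Also $g[f(z)]=z+O(z^{m+1})$, and $f'(0)=\chi'(0)\in[(AB)^{-1},AB]$. Lemma 3 gives $|f|\le1$ on a disc $|z|\le c$. By Cauchy's inequalities, $|[z^i]\chi|\le\rho(c\rho)^{-i}$ for $i\le m$. Summing over $2\le i\le m$, we get
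$$
|\chi_m(z)-\chi'(0)z|\le C/R,\qquad |z|\le2. \tag{4}
$$

In particular, $\chi-\chi_m$ is bounded by a constant on $\Omega$. It vanishes to order $m+1$ at zero, so it is $O(2^{-m})$ on $|z|\le\eta/2$. By the two-constants theorem, recalled below, it is $O(e^{-cm})$ on $[0,1]$. Combining this with (4) and Lemma 1 gives
$$
\|\Lambda-\chi'(0)\Lambda^*\|_\infty\le C/R .
$$
At $t=\tau$ this says $|1-\chi'(0)|\le C/R$. Hence $\|\Lambda-\Lambda^*\|_\infty\le C/R$. □

It remains to prove the three lemmas. We use the two-constants theorem in the following form (Ransford, 1995, Section 4.3). Suppose that a holomorphic function is bounded by one on a domain, and by $\varepsilon\le1$ on a segment or disc inside it. Then it is bounded by $\varepsilon^\theta$ on any given compact subset, where $\theta\in(0,1)$ depends only on the three sets.

**Lemma 1** *Under the conditions of Theorem 2, there are constants $\eta,\theta\in(0,1)$ such that the following holds for small $\varepsilon$. On $\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<\eta\}$ there is a holomorphic function $\chi$ with $L\circ\chi=L^*$, $\chi(0)=0$ and $|\chi|\le2$. Its Taylor coefficients at zero are real, $(AB)^{-1}\le\chi'(0)\le AB$, and*
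$$
\|\chi\circ\Lambda^*-\Lambda\|_\infty\le C\varepsilon,\qquad
\sup_x\big|[z^i](L_x^*-L_x\circ\chi)\big|\le C^i\varepsilon^\theta\quad(i\ge1).
$$

*Proof* By (C1),
$$
|L_x(s)|\le1+\sum_{k\ge1}(eB|s|)^kk^{-\gamma k}.
$$
So the functions $L_x$ are entire. They and their first two derivatives are bounded on every disc, uniformly in $x$ and over $\mathcal P$.

Condition (C2) with $p(w)=w$ gives $\mathrm EW\ge1/A$. Jensen's inequality for the size-biased law of $W$ then gives
$$
-L'(s)\ge\mathrm EW\exp(-s\,\mathrm EW^2/\mathrm EW)\ge2c_1>0,\qquad 0\le s\le1 .
$$
Hence $\operatorname{Re}L'\le-c_1$ on the $\eta_0$-neighbourhood $\Omega_0$ of $[0,1]$, for a constant $\eta_0\in(0,1)$. Since $\Omega_0$ is convex,
$$
|L(s)-L(s')|\ge c_1|s-s'|,\qquad s,s'\in\Omega_0. \tag{5}
$$
Thus $L$ is injective on $\Omega_0$, and $L(\Omega_0)$ contains the $c_1\eta_0$-neighbourhood of $L([0,1])$.

Every point of $[0,1]$ equals $\Lambda^*(t)$ for some $t$, and $|L^*[\Lambda^*(t)]-L[\Lambda(t)]|\le\varepsilon$. For small $\eta$ and $\varepsilon$ we therefore have $L^*(\Omega)\subset L(\Omega_0)$. Define $\chi=L^{-1}\circ L^*$ on $\Omega$. It is real on the real axis, with $\chi(0)=0$ and $\chi'(0)=\mathrm EW^*/\mathrm EW$. Inequality (5) gives the bound for $\chi\circ\Lambda^*-\Lambda$.

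It follows that $L_x^*-L_x\circ\chi$ is $O(\varepsilon)$ on $[0,1]$ and $O(1)$ on $\Omega$, uniformly in $x$. It is then $O(\varepsilon^\theta)$ on $|z|\le\eta/2$, and Cauchy's inequalities finish the proof. □

The next lemma is a truncated version of the familiar argument that bounds a spectral radius by taking high powers.

**Lemma 2** *Let $h$ be a power series with $h(0)=0$, and let $K\ge1$. Suppose that $|[z^i]h^j|\le K^m$ for $1\le i,j\le m$. Then the Taylor polynomial of degree $m$ of $h$ is bounded by $2K^2$ on $|z|\le1/(2K^2)$.*

*Proof* Put $r=1/(2K^2)$. Let $H_j$ be the Taylor polynomial of degree $m$ of $h^j$, and let $a_j=\max_{|z|\le r}|H_j(z)|$. Then $a_j\le K^m$ for $j\le m$.

For $2j\le m$, the difference $H_j^2-H_{2j}$ consists of the terms of $H_j^2$ of degree above $m$. On $|z|\le r$ it is at most
$$
mK^{2m}\frac{r^{m+1}}{1-r}\le m2^{-m}\le1 .
$$
So $a_{2j}\ge a_j^2-1$. If $a_j\ge2$, this implies $a_{2j}/2\ge(a_j/2)^2$.

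If $a_1<2$ there is nothing to prove. Otherwise, let $J$ be the power of two in $(m/2,m]$. Iteration gives $(a_1/2)^J\le K^m$, and hence $a_1\le2K^2$. □

For the last lemma we need three classical facts about an injective holomorphic function $\varphi(\zeta)=\sum_{j\ge1}\varphi_j\zeta^j$ on the unit disc (Duren, 1983, Chapters 2 and 3). Its image contains the disc $|z|<|\varphi_1|/4$. Its coefficients satisfy $|\varphi_j|\le j|\varphi_1|$ for $j=2,3$. Finally, the growth and distortion theorems give
$$
|\varphi(\zeta)-\varphi(\zeta')|\ge\tfrac1{64}|\varphi_1|(1-r)^2|\zeta-\zeta'|,\qquad|\zeta|,|\zeta'|\le r<1. \tag{6}
$$

**Lemma 3** *For every $\kappa\ge1$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, and let $f,g$ be polynomials that vanish at zero and are bounded by $m$ on $|z|\le4$. If $\kappa^{-1}\le|f'(0)|\le\kappa$ and $g[f(z)]=z+O(z^{m+1})$, then $|f|\le1$ on $|z|\le c$.*

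*Proof* Let $U$ be the component of $\{|z|<1,\ |f(z)|<1\}$ that contains zero. By the maximum principle, $U$ is simply connected. By Schwarz's lemma, it contains the disc $|z|<1/m$. Let $\varphi$ map the unit disc conformally onto $U$, with $\varphi(0)=0$. Then $a=|\varphi'(0)|\ge1/m$. Since $U$ contains the disc $|z|<a/4$, it suffices to bound $a$ below by a constant.

Put $F=f\circ\varphi=\sum F_j\zeta^j$ and $b_j=|\varphi_j|^2+|F_j|^2$. On the boundary of $U$, either $|z|=1$ or $|f(z)|=1$. Parseval's identity on circles with radius tending to one gives
$$
\sum_jb_j\ge1. \tag{7}
$$
We show that a fixed part of this sum comes from $j\le3$.

First we bound how often $f$ takes any value. If $|w|<1$ and $f-w$ has $N$ zeros in the unit disc, division by their Blaschke factors for the disc $|z|\le4$ gives
$$
\kappa^{-1}\le\max_{|z|\le1}|f(z)-w|\le(m+1)(8/15)^N .
$$
So $N\le2\log[\kappa(m+1)]$. The area formula now gives
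$$
\sum_jjb_j\le1+2\log[\kappa(m+1)].
$$
Let $r=1-m^{-1/2}$. From (7) and $1-r^{2j}\le2j(1-r)$, we obtain for large $m$
$$
\sum_jb_jr^{2j}\ge3/4. \tag{8}
$$

Next we show that $F$ is injective on $|\zeta|\le r$. The function $\beta=g\circ F-\varphi$ is bounded by $m+1$ and vanishes to order $m+1$ at zero. Hence $|\beta(\zeta)|\le(m+1)|\zeta|^{m+1}$, and Cauchy's inequality gives
$$
|\beta'(\zeta)|\le2\sqrt m\,(m+1)e^{-\sqrt m/2},\qquad|\zeta|\le r .
$$
For large $m$ this is smaller than $1/(64m^2)$. By (6), $\varphi+\beta=g\circ F$ is injective on $|\zeta|\le r$, and therefore so is $F$.

Both $\varphi$ and $F$ thus map $|\zeta|<r$ injectively into the unit disc. The area formula gives $\sum jb_jr^{2j}\le2$, so the terms with $j\ge4$ contribute at most $1/2$ to (8). Applying the coefficient bounds to $\varphi(r\zeta)$ and $F(r\zeta)$, we conclude that
$$
\tfrac14\le\sum_{j\le3}b_jr^{2j}\le14\,b_1\le14(1+\kappa^2)a^2 .\qquad\square
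$$

## 4 The lower bound

Aalen and Hjort (2002) showed that suitable covariate-dependent frailties produce exactly proportional hazards. We start from a gamma frailty of this kind and lighten its tail while preserving $m$ moments. Moment matching is a standard source of logarithmic lower bounds (Lepski et al., 1999; Cai and Low, 2011). The additional task here is to keep (C2) at every degree, with a constant that does not depend on $m$.

Let $\mathcal K_m$ be the reproducing kernel of the polynomials of degree at most $m$ in $L^2[1,2]$. By (P), there is an absolute constant $C_0\ge1$ such that
$$
|\mathcal K_m(y,y')|\le(C_0y)^m,\qquad y\ge1,\quad 1\le y'\le2. \tag{9}
$$
For $y\in[1,2]$, let $\xi_y$ be the unit mass at $y$ minus the measure with density $\mathcal K_m(y,\cdot)$ on $[1,2]$. This signed measure annihilates polynomials of degree at most $m$.

*Proof of Theorem 1(ii)* All constants denoted by $C$ in this proof are absolute. First let $\gamma>0$.

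*The two models.* Put $\ell_k=k^{1-\gamma}$. Let $J$, $I$ and $Y$ be independent, with $\mathrm P(J=k)=2^{-k}$ for $k\ge1$, $I$ uniform on $\{0,1\}$, and $Y$ uniform on $[1,2)$. Set
$$
T_2=2J+I+Y,\qquad
X=\begin{cases}\ell_JY,&I=0,\\ \ell_J,&I=1.\end{cases}
$$
The marker determines $(J,I,Y)$. The first model is the Cox model with $W=X$ and $\Lambda(t)=t/\tau$.

Fix $m\ge1$ and put $\delta=m^{-\gamma}$. Given $T_2$, let $G$ be gamma distributed with shape $X/\delta$ and scale $\delta$. With $z(t)=(e^{\delta t/\tau}-1)/\delta$,
$$
\mathrm E\{e^{-z(t)G}\mid T_2\}=e^{-Xt/\tau}. \tag{10}
$$
Let $\ell=\ell_{\max(J,m)}$ and $N=\ell/\delta$, so that $m\le N\le\max(J,m)$. Given $T_2$, the variable $G/\ell$ is gamma distributed with rate $N$ and shape in $[1,2N]$. Let $\nu$, $b$ and $\omega$ be given by Lemma 4 below.

Define $V$ by giving $V/\ell$ the conditional law $\nu$ if $I=0$, and $\nu+\omega^N\xi_Y$ if $I=1$. Then $0<V\le b\ell$, and
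$$
\mathrm E(V^j\mid T_2)=\mathrm E(G^j\mid T_2)=X(X+\delta)\cdots[X+(j-1)\delta],\qquad j\le m. \tag{11}
$$
The second model has $W^*=z(\tau)V$ and $\Lambda^*=z/z(\tau)$. The baselines are separated:
$$
\Lambda(\tau/2)-\Lambda^*(\tau/2)=\tfrac12\tanh(\delta/4)\ge\delta/9. \tag{12}
$$
Since $1\le z(\tau)\le2$, it is enough to check (C1) and (C2) for $X$ and $V$.

*Condition (C1).* By Jensen's inequality,
$$
\mathrm E\ell_J^{\,j}\le(\mathrm EJ^j)^{1-\gamma}\le(C\ell_j)^j .
$$
This proves (C1) for $X$. For $j\le m$ we have $j\delta\le\ell_j$, so (11) gives $\mathrm EV^j\le\mathrm E(X+\ell_j)^j\le(C\ell_j)^j$. For $j>m$, the same bound follows from $V\le b\max(\ell_J,\ell_j)$.

*Condition (C2).* Let $p$ have degree at most $k$, and put $q(y)=p(\ell_ky)$. Then $\|q\|\ge\|p\|$. For the frailty $V$, define
$$
h_i(y)=\mathrm E\{p(V)\mid J=k,\,I=i,\,Y=y\}.
$$
Taking differences between two cut points gives
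$$
\Big|\int_u^vh_i\Big|\le2^{k+2}\Delta(p),\qquad 1\le u<v\le2. \tag{13}
$$
The same inequality holds for the frailty $X$, where $h_0=q$. So (P) proves (C2) for the first model.

For the second model, put $d=\min(k,m)$ and $\sigma=\delta/\ell_k$, so that $\sigma\le1/d$. Let $\mathcal T$ be the linear map that sends $y^j$ to $y(y+\sigma)\cdots[y+(j-1)\sigma]$. If $q_0$ has degree at most $d$, then by (11),
$$
\mathrm E\{q_0(V/\ell_k)\mid J=k,\,I=0,\,Y=y\}=\mathcal Tq_0(y).
$$
The $j$th coefficient of $q_0$ is the divided difference of $\mathcal Tq_0$ at $0,-\sigma,\dots,-j\sigma$. It therefore equals $(\mathcal Tq_0)^{(j)}/j!$ at some point of $[-1,0]$. Summing over $j$ gives
$$
\|q_0\|\le2^d\|\mathcal Tq_0\|. \tag{14}
$$

If $k\le m$, then $h_0=\mathcal Tq$. Hence (13), (P) and (14) give $\|q\|\le C^k\Delta(p)$.

If $k>m$, then on $\{J=k\}$ we have $\ell=\ell_k$ and $N\le k$. Write $q=q_0+q_1$, where $q_0$ is the projection of $q$ in $L^2[1,2]$ on the polynomials of degree at most $m$. When $I=1$, the measure $\nu$ does not depend on $Y$, so
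$$
h_1(y)=\text{constant}+\omega^Nq_1(y).
$$
The polynomial $q_1$ is orthogonal to constants. Thus (13) and (P) give $\|q_1\|\le C^k\Delta(p)$. Next,
$$
|h_0-\mathcal Tq_0|\le\sup_{[0,b]}|q_1|\le b^k\|q_1\| .
$$
Using (13), (P) and (14) again, we get $\|q_0\|\le C^k\Delta(p)$. This proves (C2). Both models therefore belong to $\mathcal P(\gamma,A_0,B_0)$ for absolute constants $A_0$ and $B_0$.

*Distance between the models.* By (10), the conditional densities of $T_1$ on $[0,\tau]$ in the two models are
$$
z'(t)\,\mathrm E\{Ge^{-z(t)G}\mid T_2\}\qquad\text{and}\qquad z'(t)\,\mathrm E\{Ve^{-z(t)V}\mid T_2\}.
$$
Expand the exponentials through degree $m-1$. By (11), the polynomial terms cancel. The remainder of $e^{-u}$ is at most $u^m/m!$ for $u\ge0$. After integration over $t$ and $T_2$, the total variation distance between the two laws of $(\min(T_1,\tau),T_2)$ is at most
$$
\frac{2^{m+1}}{(m+1)!}\,\mathrm E(G^{m+1}+V^{m+1})\le(Cm^{-\gamma})^{m+1}.
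$$
Here we used (C1) for $V$, and $\mathrm EG^{m+1}\le\mathrm E(X+\ell_m)^{m+1}$. Independent censoring cannot increase this distance.

Take $m=\lceil2\log n/(\gamma\log\log n)\rceil$. Then $n(Cm^{-\gamma})^{m+1}\to0$, so the total variation distance between the laws of the two samples tends to zero. By (12) and Le Cam's two-point inequality, every estimator has risk at least $[1-o(1)]\,\delta/18$ under one of the models. This is the stated bound.

Finally, for $\gamma=0$ take $\delta=1$ and $V=G$. Identity (11) now holds for all $j$. The checks given above for $j\le m$ and $k\le m$ then apply at every degree, with $d=k$. By (10) the two models generate the same data, and by (12) their baselines differ. □

**Lemma 4** *There are absolute constants $b\ge2$ and $\omega\in(0,1)$ with the following property. Let $N\ge m\ge1$ and $1\le a\le2N$. Then there is a probability measure $\nu$ on $(0,b]$, depending measurably on $(a,N)$, whose first $m$ moments are those of the gamma law with shape $a$ and rate $N$. Moreover, $\nu+\omega^N\xi_y$ is a probability measure for every $y\in[1,2]$.*

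*Proof* Let $Z$ have this gamma law. Since $\Gamma(a)\le a^a$, its density on $[1,2]$ is at least
$$
(N/a)^ae^{-2N}\ge(2e)^{-2N}.
$$
To obtain $\nu$, remove the mass above $b$, and add on $[1,2]$ the signed density
$$
y'\mapsto\mathrm E\{\mathcal K_m(Z,y')\mathbb 1(Z>b)\}.
$$
By the reproducing property, this preserves the moments of orders $0,\dots,m$.

Choose $b$ so large that $C_0y\le e^{y/4}$ for $y\ge b$. By (9), the absolute value of the added density is at most
$$
\mathrm E\{e^{NZ/4}\mathbb 1(Z>b)\}\le e^{-bN/4}\,\mathrm Ee^{NZ/2}\le e^{-bN/4}4^N .
$$
After increasing $b$, this is at most $\frac12(2e)^{-2N}$ for every $N\ge1$. So $\nu$ is a probability measure whose density on $[1,2]$ is at least $(8e^2)^{-N}$. By (9) again, the last assertion holds with $\omega=1/(16e^2C_0)$. □

## 5 Discussion

Under (C1) with $\gamma>0$ and (C2), the baseline hazard can be estimated uniformly consistently without a model for the relation between frailty and marker. The attainable accuracy is only logarithmic in the sample size. Thus the polynomial rates available under independent frailty cannot be retained by replacing independence with these two conditions, even for bounded frailty and with all cut points in use. This slowness is specific to the individual-level target, since $S$ itself is estimated at rate $n^{-1/2}$.

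The results have limits. The estimator requires $(\gamma,A,B)$, and we give no efficient algorithm for it. Condition (C2) is a real restriction, and it cannot hold if only finitely many cut points are used. It can be weakened to $\Delta(p)\ge(Ak^\alpha)^{-k}\|p\|$ with $0<\alpha<\gamma$. Inequality (3) then holds with $\gamma-\alpha$ in place of $\gamma$, and the same proof gives the upper bound $(\log\log n/\log n)^{\gamma-\alpha}$. We do not claim that this exponent is sharp.

We have also assumed that $T_2$ is fully observed and that follow-up is finite. Theorem 2 is deterministic, so it applies to any other sampling scheme that estimates $S$ uniformly at a polynomial rate. Our lower bound uses the finite horizon, and it leaves open whether unlimited follow-up improves the rate.

## References

Aalen OO, Hjort NL (2002) Frailty models that yield proportional hazards. Statistics & Probability Letters 58:335–342

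Abrams S, Janssen P, Swanepoel J, Veraverbeke N (2022) Nonparametric estimation of risk ratios for bivariate data. Journal of Nonparametric Statistics 34(4):940–963

Bhagia D (2023) Duration dependence and heterogeneity: learning from early notice of layoff. arXiv:2305.17344

Bitouzé D, Laurent B, Massart P (1999) A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 35:735–763

Blundell R, Chen X, Kristensen D (2007) Semi-nonparametric IV estimation of shape-invariant Engel curves. Econometrica 75:1613–1669

Borwein P, Erdélyi T (1995) Polynomials and polynomial inequalities. Springer, New York

Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39:1012–1041

Clayton DG (1978) A model for association in bivariate life tables and its application in epidemiological studies of familial tendency in chronic disease incidence. Biometrika 65:141–151

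Duren PL (1983) Univalent functions. Springer, New York

Elbers C, Ridder G (1982) True and spurious duration dependence: the identifiability of the proportional hazard model. Review of Economic Studies 49:403–409

Heckman J, Singer B (1984) The identifiability of the proportional hazard model. Review of Economic Studies 51:231–241

Hobby CR, Rice JR (1965) A moment problem in $L_1$ approximation. Proceedings of the American Mathematical Society 16:665–670

Honoré BE (1993) Identification results for duration models with multiple spells. Review of Economic Studies 60:241–246

Horowitz JL (1999) Semiparametric estimation of a proportional hazard model with unobserved heterogeneity. Econometrica 67:1001–1028

Ishwaran H (1996) Uniform rates of estimation in the semiparametric Weibull mixture model. Annals of Statistics 24:1572–1585

Karlin S (1968) Total positivity. Stanford University Press, Stanford

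Kiefer J (1961) On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. Pacific Journal of Mathematics 11:649–660

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113:221–253

Liu X (2026) What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276

Oakes D (1989) Bivariate survival models induced by frailties. Journal of the American Statistical Association 84:487–493

Ransford T (1995) Potential theory in the complex plane. Cambridge University Press, Cambridge
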